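\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\twotwo}{\mathbf 2+\mathbf 2}
\newcommand{\twoone}{\mathbf 2+\mathbf 1}
\newcommand{\out}{\operatorname{out}}

\begin{document}

\title{Testing Top Monotonicity of Partial Orders:\\ Two Complexity Dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Top monotonicity generalizes single-peakedness and single-crossingness while preserving a median voter theorem. Deciding whether a profile of partial orders has a top monotonic extension is known to be NP-complete. We determine where this hardness begins. The problem is polynomial-time solvable if every voter leaves at most three pairs of alternatives undetermined, and NP-complete if four pairs are allowed. The same threshold applies when the axis is given. When the axis is not given, we also classify all classes of ballots defined by one forbidden suborder: the problem is polynomial-time solvable if the class contains only weak orders, whose ties may be broken, and NP-complete otherwise. Finally, for arbitrary partial orders, the problem is polynomial-time solvable for every fixed number of voters and W[1]-hard in that number.
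\end{abstract}

\begin{keyword}
Social choice theory \sep top monotonicity \sep incomplete preferences \sep computational complexity.\\
\emph{JEL}: C63, D71
\end{keyword}

\maketitle

\section{Introduction}

When voters choose among alternatives by majority, every alternative may lose to some other one. Domain restrictions describe electorates in which this cannot happen, and the classical example is single-peakedness~\cite{Black}. Barber\`a and Moreno~\cite{BM} introduced \emph{top monotonicity}, which covers both single-peaked and single-crossing profiles and still yields a median voter theorem. It asks for an ordering of the alternatives, called an \emph{axis}, along which preferences behave well at the alternatives that somebody ranks first.

To apply a domain restriction, one must be able to recognize it, often from incomplete ballots. Single-peakedness of linear orders can be recognized in polynomial time~\cite{BT}. Fitzsimmons and Lackner~\cite{FL} showed that the existence of a single-peaked extension is NP-complete for partial orders, but is polynomial-time decidable for weak orders and for a given axis. Elkind et al.~\cite{EFLO} studied the corresponding questions for single-crossingness.

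Two results are closest to ours. Aziz~\cite{Aziz} proved that it is NP-complete to decide whether partial orders have a top monotonic extension. Every voter in his reduction leaves $\Theta(m^2)$ pairs of the $m$ alternatives undetermined. Magiera and Faliszewski~\cite{MF} gave a polynomial-time algorithm for complete preferences. Their voters may have ties, but these are actual indifferences and cannot be broken. The two results leave open what happens when only a little information is missing, or when it is missing in a structured way, as in approval ballots. We obtain the following answers. The axis is not given unless we say so.

\begin{itemize}
\item We find the exact threshold in the number of undetermined pairs per voter, a measure familiar from the possible winner problem~\cite{XC}. Testing top monotonicity is polynomial-time solvable with at most three such pairs and NP-complete with at most four. Both statements also hold for a given axis (Theorem~\ref{thm:threshold}).
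\item We give a polynomial-time algorithm that decides whether the ties in a profile of weak orders can be broken so as to make it top monotonic (Theorem~\ref{thm:weak}). Every class of ballots that is defined by one forbidden suborder and is not contained in the weak orders gives an NP-complete problem (Theorem~\ref{thm:forbidden}).
\item We show that the problem is polynomial-time solvable for any fixed number of voters, and W[1]-hard with that number as parameter (Theorem~\ref{thm:voters}).
\end{itemize}

In Aziz's reduction every alternative is forced to be somebody's top choice, so the problem becomes one about single-peakedness. The main issue in this paper is that an extension also \emph{chooses} which alternatives are top choices.

\section{Top Monotonicity}

Let $N=\{1,\dots,n\}$ be a nonempty set of voters and $A$ a set of $m$ alternatives. An \emph{axis} is a linear order $<$ on $A$, read from left to right. ``Between'' always means strictly between.

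For a profile $\succsim$ of complete and transitive relations, $t_i(S)$ denotes the set of best alternatives of voter $i$ in $S$. The family $A(\succsim)$ consists of $A$ and all three-element subsets of $\bigcup_i t_i(A)$.

\begin{definition}[Top monotonicity~\cite{BM}]\label{def:tm}
The profile $\succsim$ is top monotonic with respect to $<$ if the following holds for all $S\in A(\succsim)$, $i,j\in N$, $x\in t_i(S)$, $y\in t_j(S)$ and $z\in S$ with $y$ between $x$ and $z$: we have $y\succsim_i z$, and the preference is strict if $z\notin t_i(S)\cup t_j(S)$.
\end{definition}

The original definition also requires each $t_i(A)$ to be a finite union of closed intervals, which is automatic for finite $A$.

From now on the \emph{ballot} of voter $i$ is a strict partial order $\succ_i$. An \emph{extension} of it is a complete and transitive relation whose strict part contains $\succ_i$.

\begin{definition}[Top monotonicity of partial orders~\cite{Aziz}]\label{def:partial}
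A profile of ballots is top monotonic with respect to $<$ if the ballots have extensions that together satisfy Definition~\ref{def:tm}. It is top monotonic if this is the case for some axis.
\end{definition}

We write $U_i(y)=\{z: z\succ_i y\}$ for the set of \emph{superiors} of $y$, and call $y$ \emph{maximal} if it has none. A pair is \emph{undetermined} if its two members are incomparable. The \emph{width} of a ballot is the size of its largest antichain. A ballot is \emph{$F$-free} if it has no induced suborder isomorphic to $F$.

The order $\twoone$ has three elements and exactly one comparable pair. The order $\twotwo$ has four elements and exactly two comparable pairs, which are disjoint. The $(\twoone)$-free ballots are the \emph{weak orders}, that is, rankings with ties. The $(\twotwo)$-free ballots are the \emph{interval orders}~\cite{Fishburn}. The following fact is standard.

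\begin{observation}\label{obs:nested}
If $z\in U_i(b)\setminus U_i(c)$ and $z'\in U_i(c)\setminus U_i(b)$, then $z,b,z',c$ induce a $\twotwo$. In particular, the sets of superiors in an interval order are nested.
\end{observation}

Indeed, any coincidence or further comparison among the four elements would give $z\succ_i c$ or $z'\succ_i b$.

\section{Top monotonicity and the placement of peaks}

\subsection{A characterization}

We first show that only linear extensions need to be considered. For linear orders, the equivalence of Definition~\ref{def:tm} with condition~\eqref{eq:star} below is due to Pierczy\'nski and Skowron~\cite[Proposition 1]{PS}.

\begin{lemma}\label{lem:linear}
A profile is top monotonic with respect to $<$ if and only if its ballots have linear extensions $\succ_i'$, with top alternatives $x_i$, such that
\begin{equation}\label{eq:star}
x_j\succ_i' z\quad\text{whenever $x_j$ is between $x_i$ and $z$.}
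\end{equation}
\end{lemma}

\begin{proof}
($\Rightarrow$) Take top monotonic extensions $\succsim_i$ and break every tie in favor of the alternative further left. Then $x_i$ is the leftmost member of $t_i(A)$. If $x_i<x_j<z$, then $x_j\succsim_i z$, and a tie is broken in favor of $x_j$. If $z<x_j<x_i$, then $z\notin t_i(A)\cup t_j(A)$, so $x_j$ was already strictly preferred to $z$.

($\Leftarrow$) For $S=A$, Definition~\ref{def:tm} follows directly from~\eqref{eq:star}. Let $S=\{x,y,z\}$ be a triple of top alternatives, with $y$ in the middle and $x$ best for voter $i$. Then $x_i\ne y$. If $x_i$ were on the same side of $y$ as $z$, then~\eqref{eq:star} would give $y\succ_i'x$. So $y$ is between $x_i$ and $z$, and $y\succ_i'z$.
\end{proof}

Next we eliminate the extensions. The two conditions below adapt the v-valleys and u-valleys of Fitzsimmons and Lackner~\cite[Lemma 1]{FL} to a chosen set of top alternatives.

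\begin{definition}[Certificate]
A \emph{certificate} consists of an axis $<$, a set $T\subseteq A$ and, for every voter $i$, a \emph{peak} $x_i\in T$ that is maximal in $\succ_i$, such that for every $i$:
\begin{enumerate}[label=\rm(C\arabic*),leftmargin=*]
\item for each $y\in T\setminus\{x_i\}$, all of $U_i(y)$ lies on the same side of $y$ as $x_i$;
\item there are no $c,b\in T$ and $z,z'\in A$ with $z<c<b<z'$, $z\succ_i b$ and $z'\succ_i c$.
\end{enumerate}
\end{definition}

A certificate remains one if we reverse the axis or shrink $T$ to the set of peaks.

\begin{lemma}\label{lem:cert}
A profile is top monotonic with respect to $<$ if and only if it has a certificate with axis $<$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Take the extensions of Lemma~\ref{lem:linear} and let $T$ be the set of their top alternatives. Then~\eqref{eq:star} gives (C1). If (C2) failed, (C1) would give $c<x_i<b$. By~\eqref{eq:star} we would get the cycle $c\succ_i'z\succ_i'b\succ_i'z'\succ_i'c$.

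($\Leftarrow$) Fix $i$. Let $R$ consist of the pairs $(x_i,z)$ with $z\neq x_i$ and the pairs $(y,z)$ with $y\in T$ between $x_i$ and $z$. This is a strict partial order. It suffices to show that the union of $R$ and $\succ_i$ is acyclic, since any linear extension of the union has top $x_i$ and satisfies~\eqref{eq:star}.

Both relations are transitive, so a shortest cycle has the form
\[
y_1\mathrel R z_1\succ_i y_2\mathrel R z_2\succ_i\dots\succ_i y_k\mathrel R z_k\succ_i y_1 .
\]
It avoids $x_i$, which has no incoming arc. If $y_a$ and $y_b$ were on the same side of $x_i$, with $y_a$ closer to $x_i$, then $y_a\mathrel R z_b$ would shorten the cycle. Hence either $k=1$, which violates (C1), or $k=2$ with $y_1,y_2$ on opposite sides of $x_i$, which violates (C2).
\end{proof}

Certificates can be checked in polynomial time, so all our problems are in NP.

\begin{observation}\label{obs:c2}
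If a voter satisfies (C1), then any four alternatives violating (C2) induce a $\twotwo$ in her ballot. So for interval orders (C1) implies (C2).
\end{observation}

Indeed, (C1) puts all superiors of $c$ to its right and all superiors of $b$ to its left, and Observation~\ref{obs:nested} applies.

\subsection{Interval orders}

For interval orders a certificate can be built from left to right. A \emph{cut} is a pair $(y,L)$ with $y\in A$ and $L\subseteq A\setminus\{y\}$. It is \emph{admissible} if every $U_i(y)$ is contained in $L$ or disjoint from $L$. At an admissible cut, a voter with $U_i(y)\neq\emptyset$ \emph{points left} in the first case and \emph{points right} in the second.

\begin{definition}[Sweep]
A \emph{sweep} is a nonempty sequence $(y_1,L_1),\dots,(y_t,L_t)$ of admissible cuts such that
\begin{enumerate}[label=\rm(S\arabic*),leftmargin=*]
\item $L_j\cup\{y_j\}\subseteq L_{j+1}$ for $j<t$;
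\item nobody points left at the first cut or right at the last cut;
\item nobody points right at one cut and left at the next.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sweep}
Let all ballots be interval orders.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item For a certificate with $T=\{y_1<\dots<y_t\}$, the cuts $(y_j,\{z:z<y_j\})$ form a sweep.
\item For every sweep there is an axis on which each $L_j$ is the set of alternatives left of $y_j$. The profile is top monotonic with respect to every such axis.
\item Given a list of cuts, we can decide in polynomial time whether some sweep uses only cuts from the list.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (C1) the cuts are admissible and a voter can only point towards her peak. Since that peak is in $T$, conditions (S2) and (S3) follow. Condition (S1) is clear.

(ii) The axis exists by (S1). Let $T=\{y_1,\dots,y_t\}$ and fix a voter $i$. She cannot point left at one cut and right at a later one, since this would give two disjoint nonempty sets of superiors, contrary to Observation~\ref{obs:nested}. Let $j$ be one more than the last index at which she points right, or $j=1$ if there is none. By (S2) and (S3), $j\le t$ and she does not point left at cut $j$. So $y_j$ is maximal for her. She never points left before $j$ or right after $j$, so (C1) holds with $x_i=y_j$. Observation~\ref{obs:c2} gives (C2).

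(iii) Conditions (S1) and (S3) define a digraph on the admissible cuts in the list, and (S2) specifies the permitted first and last vertices of a path.
\end{proof}

\section{Complexity of testing restricted partial orders}

\subsection{Four undetermined pairs}

Our reductions use a list $B$ of alternatives, the \emph{skeleton}. We write $u^-$ and $u^+$ for the predecessor and successor of $u$ in $B$. The two \emph{anchors} are voters with linear ballots who rank $B$ above all other alternatives, one in the listed order and one in reverse.

\begin{lemma}\label{lem:anchors}
Suppose that a profile contains the anchors. In any certificate, possibly after reversing the axis, every $y\in T\cap B$ has all earlier members of $B$ on its left and all later members on its right.
\end{lemma}

\begin{proof}
The peaks of the anchors are the first member $s$ and the last member $s'$ of $B$. Assume $s<s'$. By (C1) for the first anchor at $s'$ and for the second at $s$, all other members of $B$ lie between $s$ and $s'$. For any other $y\in T\cap B$, apply (C1) at $y$ to both anchors.
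\end{proof}

In this subsection the skeleton has the form $s_0,J_1,s_1,\dots,J_k,s_k$. Each $s_j$ is a single alternative, called a \emph{separator}, and each $J_j$ is a nonempty list, called a \emph{group}. Alternatives outside $B$ are \emph{auxiliary}, and each has a \emph{home}, which is a member of a group. An axis is \emph{standard} if it orders $B$ as listed and no member of $B$ lies between an auxiliary alternative and its home.

For an interval $J$ of $B$, let $\out(J)$ be the following linear ranking: the members of $B$ before $J$, nearest first; then the members of $B$ after $J$, nearest first; then all auxiliary alternatives that the voter has not yet ranked. Besides the anchors we use two kinds of voters.

\begin{itemize}
\item The \emph{choice voter} of a group $J$ puts the members of $J$ on top, pairwise incomparable, and continues with $\out(J)$.
\item Let $c,b$ belong to different groups, with $c$ earlier. Let $z$ be $c^-$ or an auxiliary alternative with home $c$. Let $z'$ be $b^+$ or an auxiliary alternative with home $b$. Fix a separator $s$ between $c$ and $b$. The ballot of the \emph{conflict voter} $W(c,b;z,z')$ has three parts, each entirely above the next.
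\begin{enumerate}[label=\rm(\roman*)]
\item First comes $s$, then the members of $B$ between $c$ and $s$, then those between $s$ and $b$. On each side, those nearer to $s$ come first.
\item Next comes the block $\{z,b,z',c\}$, in which the only comparisons are $z\succ b$ and $z'\succ c$.
\item Last comes $\out(J)$, where $J$ is the interval formed by the members of $B$ in the first two parts.
\end{enumerate}
\end{itemize}

A conflict voter leaves exactly four pairs undetermined.

\begin{lemma}\label{lem:gadget}
Let $<$ be standard, and let $T\subseteq B$ contain all separators and meet every group. Give each choice voter a peak in $T$ from her group, and every other voter her unique maximal alternative. Then (C1) holds for all these voters. Condition (C2) fails only for a voter $W(c,b;z,z')$ with $c,b\in T$, $z<c$ and $b<z'$.
\end{lemma}

\begin{proof}
The anchors clearly satisfy (C1). Consider another voter, the interval $J$ in the description of her ballot, and $y\in T$. Her peak is in $J$. If $y$ is left of $J$, each of its superiors is a member of $B$ right of $y$ or an auxiliary alternative with home in $J$. All of these are right of $y$. In the same way, if $y$ is right of $J$, all its superiors are left of $y$.

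Let $y\in J$. For a choice voter, $y$ has no superiors. For a conflict voter we have $z<s<z'$. If $y<s$, its superiors are members of the first part lying right of $y$, together with $z'$ if $y=c$. If $y>s$, they are members of the first part lying left of $y$, together with $z$ if $y=b$. This proves (C1).

The block of a conflict voter is the only induced $\twotwo$ in any of the ballots. The claim about (C2) now follows from Observation~\ref{obs:c2}.
\end{proof}

\begin{theorem}\label{thm:hard}
Testing top monotonicity is NP-complete even if every ballot has width at most two and at most four undetermined pairs. Testing it with respect to a given axis is NP-complete even if every ballot has at most four undetermined pairs.
\end{theorem}

\begin{proof}
We reduce from 3-SAT with three distinct variables in each clause.

For the first statement, each variable gives a group consisting of its two literals. We include the anchors and all choice voters. For each clause, let $a,c,b$ be the negations of its literals, in skeleton order. We add a new auxiliary alternative $z$ with home $c$ and the two voters
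\[
W(a,c;a^-,z)\qquad\text{and}\qquad W(c,b;z,b^+).
\]
All ballots have the required form.

Suppose that the formula is satisfiable. Let $T$ consist of the separators and the true literals. For each clause, one of $a,c,b$ is outside $T$. Choose a standard axis with $z<c$ if $b\notin T$, and $c<z$ otherwise. By Lemma~\ref{lem:gadget}, the first voter of the clause fails only if $a,c\in T$ and $c<z$, and the second only if $c,b\in T$ and $z<c$. Neither happens, so we have a certificate.

Conversely, take a certificate, oriented as in Lemma~\ref{lem:anchors}. The choice voters force $T$ to contain a literal of each variable. Pick one such literal per variable and make it true. If a clause is false, then $a,c,b\in T$, and Lemma~\ref{lem:anchors} gives $a^-<a<c<b<b^+$. If $c<z$, the comparisons $a^-\succ c$ and $z\succ a$ of the first voter violate (C2). If $z<c$, the comparisons $z\succ b$ and $b^+\succ c$ of the second voter violate (C2). So every clause is true.

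For the second statement, each clause gives a group consisting of its three literal occurrences. There are no auxiliary alternatives, and the given axis is the skeleton. We include all choice voters, each of whom leaves three pairs undetermined. For every two occurrences $c<b$ of complementary literals, we add $W(c,b;c^-,b^+)$. By (C2) and Lemma~\ref{lem:gadget}, a certificate with this axis exists exactly when one can select an occurrence from each clause with no two selected occurrences complementary. This is equivalent to satisfiability.
\end{proof}

\subsection{Three undetermined pairs}

We now show that four is the smallest possible number in Theorem~\ref{thm:hard}, unless $\mathrm P=\mathrm{NP}$. The algorithm works for a larger class of ballots.

\begin{definition}[Narrow ballot]
A ballot is \emph{$w$-narrow} if it is an interval order of width at most $w$ and every non-maximal alternative is incomparable with at most one maximal alternative.
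\end{definition}

\begin{lemma}\label{lem:narrow}
For every fixed $w$, top monotonicity of $w$-narrow ballots can be tested in polynomial time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sweep}, it suffices to compute in polynomial time a list of cuts that contains a sweep whenever the profile is top monotonic.

Take a certificate in which $T=\{y_1<\dots<y_t\}$ is the set of peaks, and put
\[
Z_l=\bigcup_{i:\,x_i<y_l}U_i(y_l),\qquad
L_j=\{y_1,\dots,y_{j-1}\}\cup Z_1\cup\dots\cup Z_j .
\]
By (C1), $L_j$ lies left of $y_j$. As $Z_j\subseteq L_j$, the cut $(y_j,L_j)$ is admissible, and every voter points the same way as at the corresponding cut of Lemma~\ref{lem:sweep}(i). Condition (S1) also holds, so these cuts form a sweep. We show that each of them can be computed from at most $4w+1$ alternatives. Terms with indices outside $\{1,\dots,t\}$ are treated as blank. We use the following consequence of (C1):
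\begin{equation}\label{eq:side}
\text{if $y_a\succ_i y_b$, then $x_i<y_b$ when $a<b$, and $x_i>y_b$ when $a>b$.}
\end{equation}

\emph{Step 1: $Z_l$ can be computed from $(y_{l-w},\dots,y_{l+w})$.} For each voter $i$ with $U_i(y_l)\ne\emptyset$, we must find the side of $y_l$ on which $x_i$ lies. If $y_a\succ_i y_b$ for some $l-w\le a<b\le l$, it is the left side, by~\eqref{eq:side}. If $y_a\succ_i y_b$ for some $l\le b<a\le l+w$, it is the right side.

Suppose that neither kind of pair exists, and say $x_i=y_p$ with $p<l$. If $p<l-w$, two of the $w+1$ alternatives $y_{l-w},\dots,y_l$ are comparable, and by~\eqref{eq:side} they form a pair of the first kind. So $p\ge l-w$, and therefore $x_i\not\succ_i y_l$. The case $p>l$ is symmetric. Hence $x_i$ is the unique maximal alternative incomparable with $y_l$, and it occurs in the given tuple. We can thus identify it and read off its side.

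\emph{Step 2: there is a set $E$ of at most $w$ alternatives with}
\begin{equation}\label{eq:window}
L_j=E\cup\{y_{j-w},\dots,y_{j-1}\}\cup Z_{j-w}\cup\dots\cup Z_j .
\end{equation}
This is trivial if $j\le w+1$. Otherwise let $i$ be a voter with $x_i<y_{j-w}$. By the width bound and~\eqref{eq:side}, there are $j-w\le a<b\le j$ with $y_a\succ_i y_b$. If $x_i\le y_l<y_{j-w}$, then $y_a\notin U_i(y_l)$, again by~\eqref{eq:side}. Since the sets of superiors are nested,
\begin{equation}\label{eq:absorb}
U_i(y_l)\subseteq U_i(y_b)\subseteq Z_b .
\end{equation}
This shows that $Z_l\subseteq Z_{j-w}\cup\dots\cup Z_j$ for every $l<j-w$.

Now take a voter $i$ with peak $y_1$, with $b$ as above, and let $E$ be the set $\{y_1,\dots,y_{j-w-1}\}\setminus Z_b$. By~\eqref{eq:absorb}, no member of $E$ is a superior of another in her ballot. So $|E|\le w$, and~\eqref{eq:window} holds.

By the two steps, $(y_j,L_j)$ can be computed from $E$ and $(y_{j-2w},\dots,y_{j+w})$. We run this computation on all $(m+1)^{4w+1}$ tuples of alternatives and blanks, and keep the outputs that are well-defined cuts. Superfluous cuts do no harm, by Lemma~\ref{lem:sweep}(ii).
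\end{proof}

\begin{theorem}\label{thm:threshold}
Fix $r\ge0$, and let every ballot have at most $r$ undetermined pairs. Testing top monotonicity is polynomial-time solvable if $r\le3$ and NP-complete if $r\ge4$. The same holds for testing with respect to a given axis.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hard} covers $r\ge4$. Let $r\le3$. A $\twotwo$ has four undetermined pairs and an antichain of size four has six. So every ballot is an interval order of width at most three. Suppose that a non-maximal $y$ is incomparable with two maximal alternatives $e,e'$, and let $z$ be a maximal superior of $y$. Then the five pairs $ee'$, $ez$, $e'z$, $ey$, $e'y$ are undetermined, which is impossible. Thus the ballots are $3$-narrow, and Lemma~\ref{lem:narrow} applies. For a given axis, apply Lemma~\ref{lem:sweep} to the $m$ cuts $(y,\{z:z<y\})$.
\end{proof}

\subsection{Weak orders}

We next allow any number of undetermined pairs, but require the ballots to be weak orders. This includes approval ballots and top-truncated rankings. The problem differs from those solved in~\cite{MF} and~\cite{FL}.

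\begin{example}
Let three voters approve $\{a\}$, $\{b\}$ and $\{c\}$, where $A=\{a,b,c\}$. If ties are actual indifferences, this profile is not top monotonic~\cite[Example 1]{Aziz}. Under Definition~\ref{def:partial} it is, since $T=A$ gives a certificate on any axis.

Let four voters approve $\{a,b\}$, $\{b,c\}$, $\{c,d\}$ and $\{d,a\}$, where $A=\{a,b,c,d\}$. No axis makes all four sets intervals, so there is no single-peaked extension. However, $a<b<d<c$ and $T=\{a,c\}$ give a certificate.
\end{example}

Let $\cQ$ be the family of all nonempty sets $U_i(a)$ with $i\in N$ and $a\in A$. Thus $|\cQ|\le nm$. A sequence of distinct alternatives is \emph{good} if, for all $Q,Q'\in\cQ$ with $Q\cap Q'\ne\emptyset$, the terms lying in $Q\cup Q'$ are consecutive. Here $Q=Q'$ is allowed. Subsequences of good sequences are good. A sequence \emph{hits} a family if every set of the family contains one of its terms.

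\begin{lemma}\label{lem:good}
A profile of weak orders is top monotonic if and only if some nonempty good sequence hits $\cQ$.
\end{lemma}

\begin{proof}
We use three properties of weak orders. Every nonempty $U_i(a)$ contains all maximal alternatives. The set of maximal alternatives is either $A$ or of the form $U_i(a)$. Finally, $y\notin U_i(a)$ implies $U_i(a)\subseteq U_i(y)$.

($\Rightarrow$) List the set $T$ of a certificate in axis order. Every $Q\in\cQ$ contains a peak, so the list hits $\cQ$. If $y\in T\setminus Q$, then $Q$ lies on one side of $y$, by the third property and (C1). Two intersecting sets that avoid $y$ must lie on the same side of it. So the list is good.

($\Leftarrow$) Let $y_1,\dots,y_t$ be the sequence and $T$ its set of terms. Place these on the axis in order. The terms in $Q\in\cQ$ have indices forming a nonempty interval $[\ell(Q),r(Q)]$, and goodness gives $\ell(Q')\le r(Q)+1$ whenever $Q$ and $Q'$ intersect. For $z\notin T$, let $g$ be the least $r(Q)$ over the sets $Q\in\cQ$ containing $z$, or $g=t$ if there are none. Place $z$ after $y_g$ and, if $g<t$, before $y_{g+1}$. Then $\ell(Q)-1\le g\le r(Q)$ for every $Q$ containing $z$. Consequently each $Q$ lies on one side of each $y\in T\setminus Q$.

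By the second property, every voter has a maximal alternative $x_i\in T$. If $y\in T$ and $U_i(y)\ne\emptyset$, then $U_i(y)$ belongs to $\cQ$, contains $x_i$ and avoids $y$. This gives (C1), and Observation~\ref{obs:c2} gives (C2).
\end{proof}

We search for such a sequence by dynamic programming over the components left by a separator, in the manner of Arnborg, Corneil and Proskurowski~\cite{ACP}. Here the components must also be arranged in a line, and the key fact is that this can be decided two components at a time.

Let $H$ be the graph on $\cQ$ in which intersecting sets are adjacent. Put $K(y)=\{Q\in\cQ:y\in Q\}$. For $\cR\subseteq\cQ$, let $\partial\cR$ consist of the sets in $\cQ\setminus\cR$ that intersect a set of $\cR$. We call $\cR$ \emph{closed at $y$} if $\cR\cap K(y)=\emptyset$ and $\partial\cR\subseteq K(y)$. Equivalently, $\cR$ is a union of components of $H-K(y)$.

\begin{definition}[Tour]
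Let $\cR$ be closed at $y$ and let $\cX\subseteq K(y)$. A \emph{tour} for $(y,\cR,\cX)$ is a sequence $\sigma$ such that $(y,\sigma)$ is good, $\sigma$ hits $\cR$, and every term of $\sigma$ lies in some set of $\cR$ and in every set of $\cX$. We write $\Phi(y,\cR,\cX)$ if a tour exists.
\end{definition}

The family $\cX$ records sets that have to continue beyond the tour. If $\cR=\emptyset$, the empty sequence is a tour.

\begin{observation}\label{obs:boundary}
Let $Q,Q'\in\cQ$ intersect, with $Q\notin\cR$. If $Q\cup Q'$ intersects a set of $\cR$, then $Q$ or $Q'$ belongs to $\partial\cR$.
\end{observation}

Indeed, this is immediate if $Q'\notin\cR$, and otherwise $Q\in\partial\cR$.

\begin{lemma}\label{lem:split}
Let $\cR$ be closed at $y$ and let $\cX\subseteq K(y)$. Then $\Phi(y,\cR,\cX)$ holds if and only if
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\Phi(y,D,\cX)$ holds for every component $D$ of $\cR$, and
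\item $\Phi(y,D,\partial D')$ or $\Phi(y,D',\partial D)$ holds for every two distinct components $D,D'$ of $\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that sets from different components of $H-K(y)$ are disjoint.

($\Rightarrow$) Let $\sigma$ be a tour, and let $\sigma_D$ be the subsequence of terms lying in sets of $D$. This is a tour for $(y,D,\cX)$, which gives (i). Its terms are consecutive in $\sigma$, because $\sigma$ is good, $\sigma$ hits $D$, and $D$ is connected.

Suppose that $\sigma_D$ precedes $\sigma_{D'}$. Let $Q\in\partial D'$, and choose $Q'\in D'$ intersecting $Q$. Then $Q\cup Q'$ contains $y$ and a term of $\sigma_{D'}$, so it contains all terms of $\sigma_D$. None of them is in $Q'$, so all are in $Q$. Hence $\sigma_D$ is a tour for $(y,D,\partial D')$.

($\Leftarrow$) We may assume $\cR\neq\emptyset$. Draw an arc from $D$ to $D'$ if $\Phi(y,D,\partial D')$ holds. By (ii), this digraph contains a spanning tournament. Every tournament has a directed Hamiltonian path~\cite{Redei}, so let $D_1,\dots,D_k$ be one. Put $\cX_l=\partial D_{l+1}$ for $l<k$ and $\cX_k=\cX$. Choose a tour $\sigma_l$ for each $(y,D_l,\cX_l)$.

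Every set in $\cX_l$ contains $y$ and a term of the nonempty sequence $\sigma_l$, so it lies in $\partial D_l$. Therefore
\[
\partial D_1\supseteq\partial D_2\supseteq\dots\supseteq\partial D_k\supseteq\cX .
\]
It follows that every set in $\partial D_l$ contains all terms of $\sigma_1,\dots,\sigma_{l-1}$, and every set in $\cX$ contains all terms of $\sigma=(\sigma_1,\dots,\sigma_k)$.

It remains to show that $(y,\sigma)$ is good. Its terms are distinct. Let $Q,Q'$ intersect. If $y\notin Q\cup Q'$, both sets lie in one component of $H-K(y)$. The terms in their union then belong to a single $\sigma_l$, where they are consecutive. Otherwise say $y\in Q$. If $Q\cup Q'$ contains no other term, we are done. If it does, let $l$ be the largest index for which it contains a term of $\sigma_l$. Its terms in $\sigma_l$ form an initial segment, since $(y,\sigma_l)$ is good. By Observation~\ref{obs:boundary}, $Q$ or $Q'$ is in $\partial D_l$, and so contains all terms of $\sigma_1,\dots,\sigma_{l-1}$. Thus the terms in $Q\cup Q'$ form an initial segment of $(y,\sigma)$.
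\end{proof}

\begin{lemma}\label{lem:step}
Let $C$ be a component of $H-K(y)$ and let $\cX\subseteq K(y)$. Then $\Phi(y,C,\cX)$ holds if and only if there is an alternative $y'$, lying in some set of $C$ and in every set of $\cX$, such that $\cR=C\setminus K(y')$ is closed at $y'$ and $\Phi(y',\cR,\cX)$ holds.
\end{lemma}

\begin{proof}
($\Rightarrow$) Let $y'$ be the first term of a tour, and let $Q\in\partial\cR$. If $Q\in C$, then $y'\in Q$ because $Q\notin\cR$. Otherwise $Q\in\partial C$, so $y\in Q$. Choose $Q'\in\cR$ intersecting $Q$. The set $Q'$ contains a term after $y'$, so goodness gives $y'\in Q\cup Q'$, and hence $y'\in Q$. Thus $\cR$ is closed at $y'$. The terms that lie in sets of $\cR$ form a tour for $(y',\cR,\cX)$.

($\Leftarrow$) Let $\tau$ be a tour for $(y',\cR,\cX)$. The sequence $(y',\tau)$ hits $C$. Each of its terms lies in every set of $\cX$ and in some set of $C$, and so differs from $y$. To see that $(y,y',\tau)$ is good, we need only consider intersecting sets $Q,Q'$ with $y\in Q$. If $Q\cup Q'$ contains a term of $\tau$, then by Observation~\ref{obs:boundary} one of the two sets is in $\partial\cR\subseteq K(y')$. Since $(y',\tau)$ is good, the terms in $Q\cup Q'$ form an initial segment of $(y,y',\tau)$. The same is clear if $Q\cup Q'$ contains no term of $\tau$.
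\end{proof}

\begin{theorem}\label{thm:weak}
Top monotonicity in the sense of Definition~\ref{def:partial} can be tested in polynomial time for profiles of weak orders.
\end{theorem}

\begin{proof}
The profile is top monotonic if and only if $\Phi(y,\cQ\setminus K(y),\emptyset)$ holds for some $y$. Indeed, a tour preceded by $y$ is a sequence as in Lemma~\ref{lem:good}. Conversely, given such a sequence with first term $y$, the terms lying in sets of $\cQ\setminus K(y)$ form a tour.

Each graph $H-K(y)$ has at most $m$ components, since their unions are disjoint and nonempty. We tabulate $\Phi(y,C,\cX)$ for every $y$, every component $C$ of $H-K(y)$, and every $\cX\subseteq K(y)$ that is empty or equals $\partial D$ for a component $D$ of some $H-K(u)$. There are $O(m^4)$ entries, which we fill in order of increasing $|C|$. For one entry we try all $y'$ in Lemma~\ref{lem:step} and evaluate $\Phi(y',\cR,\cX)$ by Lemma~\ref{lem:split}. This takes polynomial time and $O(m^3)$ lookups. All lookups concern components smaller than $C$, since $y'$ lies in a set of $C$. Finally, Lemma~\ref{lem:split} evaluates $\Phi(y,\cQ\setminus K(y),\emptyset)$ for each $y$.
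\end{proof}

\subsection{One forbidden suborder}

Theorem~\ref{thm:weak} accounts for every tractable class defined by one forbidden suborder, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:forbidden}
Fix a finite partial order $F$. Testing top monotonicity of $F$-free ballots is polynomial-time solvable if $F$ is isomorphic to an induced suborder of $\twoone$, and NP-complete otherwise.
\end{theorem}

\begin{proof}
In the first case all $F$-free ballots are weak orders, so Theorem~\ref{thm:weak} applies.

In the second case $F$ has at least three elements. Besides $\twoone$ there are four orders on three elements: the chain, the antichain, the order $\mathsf V$ with two incomparable elements above a third, and its dual $\Lambda$. If $F$ contains none of these four, every triple of $F$ has exactly one comparable pair. The comparable pairs are then disjoint and there is no antichain of size three. As $F\ne\twoone$, this forces $F=\twotwo$. So it suffices to prove hardness when any one of these five orders is forbidden.

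\emph{The antichain.} This is the first statement of Theorem~\ref{thm:hard}.

\emph{The order $\Lambda$.} In the first reduction of Theorem~\ref{thm:hard}, let each conflict voter keep only the two comparisons inside her block. Deleting comparisons preserves top monotonicity, and the converse direction of that proof used no other comparisons of these voters. All ballots are now $\Lambda$-free.

\emph{The orders $\mathsf V$ and $\twotwo$.} Here we use Aziz's reduction~\cite{Aziz}. It is NP-complete to decide, given triples $(a,b,c)$ of distinct members of $A$, whether some axis has $b$ not between $a$ and $c$ for every triple~\cite{GM}. For each alternative, take a voter who puts it above all others and makes no other comparison. This forces $T=A$ and imposes nothing else. For each triple, take a voter who puts $a$ above all others and in addition has $c\succ b$. The superiors of $b$ are $a$ and $c$. So (C1) fails if $b$ is between them, and it holds with peak $a$ otherwise. The ballots are $\mathsf V$-free and $(\twotwo)$-free, and (C2) follows from Observation~\ref{obs:c2}.

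\emph{The chain.} In the last construction, let the voter of a triple have only the comparisons $a\succ b$ and $c\succ b$, as in~\cite[Theorem 1]{FL}. The same argument applies, and no ballot contains a chain of three alternatives.
\end{proof}

\subsection{The number of voters}

The reductions above use an unbounded number of voters. Unless $\mathrm P=\mathrm{NP}$, this is unavoidable. Like algorithms in~\cite{FL,MF}, the one below uses 2-SAT.

\begin{theorem}\label{thm:voters}
Top monotonicity of arbitrary partial orders can be tested in time $n!\,m^n\,(n+m)^{O(1)}$. The problem is W[1]-hard with parameter $n$.
\end{theorem}

\begin{proof}
Try every choice of maximal peaks and every ordering of the set $T$ of peaks. For $z\notin T$ and $y\in T$, introduce a Boolean variable $[z<y]$, with clauses $[z<y]\rightarrow[z<y']$ for $y<y'$ in $T$. The satisfying assignments are exactly the placements of the remaining alternatives in the gaps of $T$, including the two outer gaps. Conditions (C1) and (C2) only compare alternatives with members of $T$, and each of their instances is a clause with at most two literals. So what remains is a 2-SAT instance of polynomial size.

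For hardness we reduce from \textsc{Multicolored Clique}. Given a graph with vertex classes $V_1,\dots,V_k$, this problem asks for a clique with one vertex in each class, and it is W[1]-hard in $k$~\cite{FHRV}. We may assume that there is an edge between every two classes. Order each class linearly. Let $G_p$ and $G_p'$ be two copies of $V_p$, listed in increasing and decreasing order respectively. For $p<q$, let $E_{pq}$ list the edges between $V_p$ and $V_q$.

Concatenate the groups $G_1,G_1',\dots,G_k,G_k'$, followed by all $E_{pq}$. Insert a new separator between every two consecutive entries and at both ends. This list is the skeleton, and there are no other alternatives. Include the anchors. For each group, include a voter who puts its members above all other alternatives and makes no other comparison. This forces $T$ to meet every group.

Let the group $G$ precede the group $G'$, and let $f:G'\to G$ be a map. The \emph{voter for $f$} has exactly the comparisons $f(b)^+\succ b$ for $b\in G'$ and $e\succ c$ for $c\in G$, where $e$ is the last separator. By Lemma~\ref{lem:anchors} and (C2), she enforces
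\begin{equation}\label{eq:f}
\text{if $c\in G\cap T$ and $b\in G'\cap T$, then $c$ is not listed after $f(b)$.}
\end{equation}
For a map $g:G\to G'$, the mirror-image voter enforces that $b$ is not listed before $g(c)$.

For each pair $G_p,G_p'$, add both kinds of voters, with $f$ and $g$ matching the two copies of each vertex. They force the members of $T$ in these two groups to represent the same vertex $v_p$. For each $E_{pq}$ and each of $G_p,G_p',G_q,G_q'$, add the voter for the map that sends an edge to its endpoint in that group. As the two copies of a class are listed in opposite orders, any edge in $E_{pq}\cap T$ has endpoints $v_p$ and $v_q$. So a certificate yields a clique.

Conversely, given a clique, use the skeleton as axis. Let $T$ consist of the member of each group given by the clique, the two end separators, and the separators between groups. Each group voter takes her group's member of $T$ as peak. Each voter for a map takes a separator in $T$ between her two groups. Condition (C1) holds for the group voters because no other member of $T$ lies between members of their group. It holds for the voters for maps because members of $G$ have superiors only on their right, and members of $G'$ only on their left. It clearly holds for the anchors. Condition (C2) could fail only through a violation of~\eqref{eq:f} or its mirror image, and there is none. The profile has $O(k^2)$ voters.
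\end{proof}

\section{Conclusion}

We have located the boundary of tractability for testing top monotonicity of partial orders in two ways. In terms of missing comparisons, it lies between three and four pairs per voter, whether or not the axis is given. In terms of one forbidden suborder, with the axis not given, it lies at the weak orders. We also showed that a fixed number of voters can be handled in polynomial time, although the problem is W[1]-hard in that number.

We did not optimize the exponents in Lemma~\ref{lem:narrow} and Theorem~\ref{thm:weak}. Our classification does not cover classes defined by several forbidden suborders, or ballots that combine missing comparisons with ties that may not be broken.

\end{document}
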